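# WHEN SIMULTANEOUS GREEDY PURSUIT SELECTS AN ATOM THAT NO SIGNAL CONTAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tropp, Gilbert and Strauss ran $T$ steps of Simultaneous Orthogonal Matching Pursuit on $K$ signals, each built from its own $T$ random spikes and sines. They reported that every selected atom belonged to at least one signal. We study how far this observation extends when the coefficients are complex normal and the dimension $d$ tends to infinity.

For a union of a fixed number $m$ of mutually unbiased bases, and for $T=d^\gamma$ with $0<\gamma<1/2$, we find the sharp threshold in $\gamma$. When $m\le19$, the observation holds with high probability throughout this range, for every $K$. When $m\ge20$, it fails for suitable $K$ above an explicit exponent $\gamma_m<1/2$. For spikes and sines themselves, we prove that it fails for suitable $K$ when $0.99\le\gamma<1$. We do not claim that the exponent $0.99$ is sharp.

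## 1. INTRODUCTION

Our signals lie in $\mathbb C^d$, with inner product $\langle x,y\rangle=y^*x$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ act entrywise on vectors and arrays. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

The *dictionary* is a union of $m\ge2$ *mutually unbiased bases*. These are orthonormal bases such that atoms from different bases have inner products of modulus $\mu=d^{-1/2}$. Its $N=md$ atoms $\varphi_\omega$ form the columns of a matrix $\Phi$ with $\Phi\Phi^*=mI$. Spikes and sines give $m=2$. For odd prime $d$, adding quadratic chirps gives any $m\le d+1$.

The first experiment of Tropp, Gilbert and Strauss [1, Sec. 4] applies Simultaneous Orthogonal Matching Pursuit (S-OMP) to the signals

$$s_k=\sum_{j=1}^T\alpha_{jk}\,\varphi_{\omega_{jk}},\qquad k=1,\dots,K.$$

The *draws* $\omega_{jk}$ are independent and uniform. We take the $\alpha_{jk}$ to be independent standard complex normal variables, independent of the draws. An atom is *active* if it is drawn at least once, and *idle* otherwise. Let $\tau$ be the first iteration at which S-OMP selects an idle atom, with $\tau=\infty$ if there is none. In the experiment, $\tau$ always exceeded $T$.

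The theory in [1, 2], applied to the union of the supports, explains this when $\mu KT<1/2$. The closest average-case analyses [3, 4] assume a common support, and there additional signals improve the guarantees. We know of no earlier analysis of the experiment for general $K$. Its critical regime turns out to be $KT\asymp N\log d$, where the active atoms are linearly dependent.

For a standard complex normal variable $g$, put

$$M(\theta)=\mathbb E\,e^{\theta|g|}=1+\tfrac{\sqrt\pi}{2}\,\theta\, e^{\theta^2/4}\bigl(1+\operatorname{erf}(\theta/2)\bigr),\qquad w=(m-1)(1-\pi/4).$$

For $0<a\le1$, define

$$I_a(u)=\sup_{\theta\ge0}\Bigl\{\theta u-a\bigl(M(\theta)-1+w\theta^2/2\bigr)\Bigr\},$$

$$u_a=\sqrt{2wa(1-a)},\qquad \Gamma(a)=1-I_a(u_a).$$

Throughout, $m$ and $\gamma$ are fixed, $T=\lfloor d^\gamma\rfloor$, and $d\to\infty$ along any sequence of such dictionaries. We write *w.h.p.* for "with probability tending to one."

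**Theorem 1** *Assume that $0<\gamma<1/2$ and $KT/(N\log d)\to a\in(0,1)$. If $\gamma<\Gamma(a)$, then $\tau>T$ w.h.p. If $\gamma>\Gamma(a)$, then $\log\tau/\log d\to\Gamma(a)$ in probability, so $\tau\le T$ w.h.p.*

**Corollary 2** *Let $\gamma_m$ be the unique solution $x\in(0,1)$ of*

$$w=\frac{2(1-x)}{x}\,\min_{\theta>0}\frac{M(\theta)-x}{\theta^2}.\tag{1}$$

*For $0<\gamma<1/2$,*

$$\sup_{K\ge1}\mathbb P\{\tau\le T\}\longrightarrow\begin{cases}0,&\gamma<\gamma_m,\\ 1,&\gamma>\gamma_m.\end{cases}$$

*Moreover, $\gamma_m>1/2$ for $m\le19$, $\gamma_m<1/2$ for $m\ge20$, and $\gamma_m\asymp1/m$.*

Thus the observation is a theorem for spikes and sines when $\gamma<1/2$, with no restriction on $K$. Yet it does not follow from the hypothesis $\mu T<1/2$ of [1], or even from $\mu T\to0$.

The cause is the selection rule, which sums absolute correlations. The rule of Leviatan and Temlyakov [5] takes their maximum instead. It never selects an idle atom when $3\mu T\le1$, as one sees by applying the partial-support recovery condition of [6] to each signal.

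Spikes and sines also fail eventually. Here the proof must follow the algorithm for far more than $\sqrt d$ steps.

**Theorem 3** *Assume that $m=2$ and $0.99\le\gamma<1$, and let $K=\lceil(1-\gamma)N\log d/(4T)\rceil$. Then, w.h.p.,*

$$\tau\le d^{\,1-3.5(1-\gamma)}=o(T).$$

For spikes and sines, the range $1/2\le\gamma<0.99$ remains open. Equation (1) suggests a transition at $\gamma_2\approx0.942$, which we do not prove. Theorem 3 is asymptotic, so it does not contradict the data in [1].

Section 2 recalls the algorithm and some standard tools. Section 3 analyzes the scores at the first iteration. Section 4 proves Theorem 1 and Corollary 2, and Section 5 proves Theorem 3.

## 2. THE ALGORITHM

Let $S$ be the matrix with columns $s_k$, and let $P_\Lambda$ be the orthogonal projector onto the span of the atoms in $\Lambda$. Define the *scores*

$$f_\omega(\Lambda)=\|\varphi_\omega^*(I-P_\Lambda)S\|_1,\qquad f_\omega=f_\omega(\emptyset).$$

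**Algorithm 4 (S-OMP [1])**

INPUT: *The matrix $S$ and the number $T$.*

OUTPUT: *A set $\Lambda$ of at most $T$ atoms.*

PROCEDURE:

1. *Start from $\Lambda=\emptyset$.*
2. *Add to $\Lambda$ an atom that maximizes $f_\omega(\Lambda)$, breaking ties by a fixed order.*
3. *Stop if $|\Lambda|=T$ or $P_\Lambda S=S$. Otherwise repeat Step 2.*

We abbreviate $L=\log d$, $\lambda=KT/N$ and $\sigma^2=T/d$. The notation $x\lesssim y$ means $x\le CL^Cy$, where $C$ may depend on $m$ and $\gamma$. Besides the Gärtner–Ellis theorem and the Chernoff and Hoeffding bounds, we use four facts.

**Concentration.** A real $c$-Lipschitz function of $\alpha=(\alpha_{jk})$ deviates from its mean by more than $cx$ with probability at most $2e^{-x^2}$. Hence, for a fixed family of at most $e^n$ linear maps with $n\to\infty$, w.h.p. every member satisfies

$$\|\mathcal A\alpha\|_2\le\|\mathcal A\|_{\rm F}+2\sqrt n\,\|\mathcal A\|.\tag{2}$$

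**Hypercontractivity** [7]. Suppose that two jointly Gaussian vectors have canonical correlations at most $\rho$. An event $E$ determined by the first and an event $F$ determined by the second satisfy $\mathbb P(E\cap F)\le(\mathbb P(E)\,\mathbb P(F))^{1/(1+\rho)}$.

**Negative association** [8]. Among the coordinates of independent multinomial vectors, two increasing functions of disjoint sets of coordinates have nonpositive covariance. The same holds for two decreasing functions.

**Restricted isometry** ([9]; see [10, Thm. 12.31]). Let $U'$ consist of $q\ge CtL^4$ independent uniformly chosen rows of a $d\times d$ unitary matrix whose entries have modulus $\mu$. With probability at least $1-d^{-L^3}$, every $t$-sparse vector $c$ satisfies

$$\frac q{2d}\|c\|_2^2\le\|U'c\|_2^2\le\frac{3q}{2d}\|c\|_2^2.$$

## 3. THE INITIAL SCORES

In this section, $0<\gamma<1$ and $\lambda\le2L$. Write

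$$Y_{\omega k}=\langle s_k,\varphi_\omega\rangle=X_{\omega k}+Z_{\omega k},$$

where $X_{\omega k}$ is the sum of the $\alpha_{jk}$ with $\omega_{jk}=\omega$. Let $n_{\omega k}$ count these draws, and set $n_\omega=\sum_kn_{\omega k}$. Rows are denoted $Y_\omega$, $X_\omega$, $Z_\omega$.

The *label* of a draw is the basis that contains it. Suppose that signal $k$ has $T_{bk}$ draws with label $b$, and let $\omega$ lie in basis $b$. Given the labels, the $Z_{\omega k}$ for $k=1,\dots,K$ are independent complex normal variables with variances $\sigma_{bk}^2=(T-T_{bk})/d$. They are independent of the draws and of $X_\omega$.

Put $\beta_b=\frac{\sqrt\pi}2\sum_k\sigma_{bk}$ and $\beta=\mathbb E\beta_b$. We have $\operatorname{Var}\beta_b\le K/d\to0$. So, w.h.p., for all $b$ and $k$,

$$T_{bk}=(1+o(1))\,T/m,\qquad\beta_b=\beta+o(1).\tag{3}$$

Given such labels, except with probability $e^{-cL^2}$, we have $n_\omega\le L^2$ and $|Z_{\omega k}|\le\sigma L$ for all $\omega$ and $k$. Each row $X_\omega$ then has at most $L^2$ nonzero entries, so uniformly in $\omega$,

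$$f_\omega=\|X_\omega\|_1+\|Z_\omega\|_1+o(1)=\beta+x_\omega+z_\omega+o(1).\tag{4}$$

Here $x_\omega=\|X_\omega\|_1$ and $z_\omega=\|Z_\omega\|_1-\beta_b$.

Next, let $\Psi_k$ be the $d\times T$ matrix of the atoms drawn for signal $k$, and put $g_{\omega k}=\Psi_k^*\varphi_\omega$. Then $Y_{\omega k}=\langle\alpha_k,g_{\omega k}\rangle$, where $\alpha_k=(\alpha_{jk})_j$. We claim that w.h.p., for all $k$ and all $\omega\ne\omega'$,

$$|\langle g_{\omega k},g_{\omega'k}\rangle|\le\rho\,\|g_{\omega k}\|_2\|g_{\omega'k}\|_2,\qquad\text{with }\rho\lesssim T^{-1/2}.\tag{5}$$

Draws equal to $\omega$ or $\omega'$ contribute at most $\mu(n_{\omega k}+n_{\omega'k})$ to the inner product. The rest is a sum of $T$ independent terms of modulus at most $1/d$. Since $\Phi\Phi^*=mI$, their means have modulus at most $\mu/d$. By Hoeffding's inequality, the sum is $O(\sqrt{TL}/d)$ for all pairs and all $k$. Now (5) follows from $\|g_{\omega k}\|_2^2=n_{\omega k}+\sigma_{bk}^2$.

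**Lemma 5** *Suppose that $\lambda/L\to a\in(0,1]$. Fix $u\ge0$ and $\varepsilon>0$. The following statements hold w.h.p.*

1. *At most $d^{1-I_a(u)+\varepsilon}$ atoms satisfy $f_\omega\ge\beta+uL$.*
2. *If $I_a(u)<1$, at least $d^{1-I_a(u)-\varepsilon}$ atoms do so.*
3. *Every idle atom has $f_\omega\le\beta+(u_a+\varepsilon)L$. If $a<1$, some idle atom has $f_\omega\ge\beta+(u_a-\varepsilon)L$.*

**Proof.** Condition on labels that satisfy (3). Recall that $\operatorname{Var}|g|=1-\pi/4$ and that $n_{\omega k}$ is binomial with mean $(1+o(1))T/N\to0$. For each real $\theta$, independence over $k$ gives

$$\log\mathbb Ee^{\theta z_\omega}=\lambda\bigl(w\theta^2/2+o(1)\bigr),$$

$$\log\mathbb Ee^{\theta x_\omega}=\sum_k\log\mathbb E\,M(\theta\sqrt{n_{\omega k}})=\lambda\bigl(M(\theta)-1+o(1)\bigr).$$

An atom is idle with probability $d^{-a+o(1)}$, independently of $z_\omega$. The function $I_a$ is finite and continuous. So (4) and the Gärtner–Ellis theorem yield

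$$\mathbb P\{f_\omega\ge\beta+uL\}=d^{-I_a(u)+o(1)},$$

$$\mathbb P\{\omega\text{ idle},\ f_\omega\ge\beta+uL\}=d^{-a-u^2/(2wa)+o(1)}.$$

Markov's inequality proves the upper bounds.

For the lower bounds, take either family of events, and suppose that the expected number that occur tends to infinity. Let $p_\omega$ be the probability of the event for $\omega$ given the draws, and set $\Sigma=\sum_\omega p_\omega$.

Given the draws, $f_\omega$ has the law of $\sum_k(n_{\omega k}+\sigma_{bk}^2)^{1/2}|g_k|$ with independent standard complex normal $g_k$. Thus $p_\omega$ is an increasing function of $(n_{\omega k})_k$ for the first family. It is a decreasing function for the second. Negative association gives $\operatorname{Var}\Sigma\le\mathbb E\Sigma$, so $\Sigma\ge\frac12\mathbb E\Sigma$ w.h.p.

Fix draws for which this bound and (5) hold. By hypercontractivity and Hölder's inequality, the number of events that occur has second moment at most

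$$\Sigma+\Bigl(\sum_\omega p_\omega^{1/(1+\rho)}\Bigr)^2\le\Sigma+N^{2\rho}\Sigma^2=(1+o(1))\Sigma^2.$$

Chebyshev's inequality shows that this number is at least $\Sigma/2$ w.h.p. □

## 4. PROOF OF THE THRESHOLD

When $\gamma<1/2$, the projections barely change the scores of unselected atoms.

**Lemma 6** *Assume that $0<\gamma<1/2$ and $\lambda\le2L$. W.h.p., $f_\omega(\Lambda)=f_\omega+o(1)$ uniformly over all $|\Lambda|\le T$ and $\omega\notin\Lambda$.*

**Proof.** Fix $\Lambda$ and $\omega$, and let $v=P_\Lambda\varphi_\omega$. Since $\mu T\le1/2$, diagonal dominance of the Gram matrix shows that the coefficients of $v$ on $\Lambda$ have modulus at most $2\mu$. Hence

$$\|v\|_2^2\le2\sigma^2,\qquad|\langle\varphi_\nu,v\rangle|\le3\mu\quad\text{for every atom }\nu.$$

We have $f_\omega(\Lambda)-f_\omega=\sum_kR_k$, where

$$R_k=|\langle s_k,\varphi_\omega-v\rangle|-|\langle s_k,\varphi_\omega\rangle|.$$

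We do not condition on the labels here, so the $R_k$ are independent and identically distributed.

*Fluctuations.* Put $\zeta=\sqrt d\,|\langle s_k,v\rangle|$, which dominates $\sqrt d\,|R_k|$. Given the draws, $\zeta$ has the law of $\sqrt Q\,|g|$, where $Q=d\|\Psi_k^*v\|_2^2$. The variable $Q$ is a sum of independent terms in $[0,9]$, and $\mathbb EQ=T\|v\|_2^2\le2T^2/d\le1$. Therefore

$$\mathbb E\,\zeta^2e^\zeta\le C\,\mathbb E\,Qe^{Q/2}\le C\,(\mathbb Ee^Q-1)=O(T^2/d).$$

The inequality $e^x\le1+x+x^2e^{|x|}$ now gives

$$\log\mathbb E\exp\bigl(\pm\sqrt d\,(R_k-\mathbb ER_k)\bigr)=O(T^2/d).$$

Since $KT^2/d=O(TL)$,

$$\mathbb P\Bigl\{\Bigl|\sum_k(R_k-\mathbb ER_k)\Bigr|>x\Bigr\}\le2\exp\bigl(-x\sqrt d+O(TL)\bigr).$$

There are $e^{O(TL)}$ pairs $(\Lambda,\omega)$. A union bound succeeds with $x=CTL/\sqrt d=o(1)$.

*Means.* We have $\mathbb ER_k=\frac{\sqrt\pi}2\mathbb E(\sqrt{V'}-\sqrt V)$, where

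$$V=\|\Psi_k^*\varphi_\omega\|_2^2,\qquad V'=\|\Psi_k^*(\varphi_\omega-v)\|_2^2.$$

Always $|\sqrt{V'}-\sqrt V|\le3\sigma$. So the event that signal $k$ draws $\omega$ contributes $O(\sigma^3)$.

Condition on the complementary event. The draws remain independent, and

$$\sum_{\nu\ne\omega}|\langle\varphi_\nu,\varphi_\omega-v\rangle|^2=m(1-\|v\|_2^2)-(1-\|v\|_2^2)^2=m-1+O(\sigma^2).$$

A draw $\nu$ contributes at most $5\mu|\langle\varphi_\nu,v\rangle|$ in modulus to $V'-V$. With $V_0=\mathbb EV\asymp\sigma^2$, it follows that

$$\mathbb E(V'-V)=O(\sigma^4),\quad\operatorname{Var}(V'-V)=O(\sigma^6/T),\quad\operatorname{Var}V\le\sigma^4/T.$$

By Hoeffding's inequality, $V,V'\ge V_0/2$ except with probability $e^{-cT}$. When both bounds hold,

$$\sqrt{V'}-\sqrt V=\frac{V'-V}{2\sqrt{V_0}}+O\Bigl(\sigma^{-3}|V'-V|\,\bigl(|V-V_0|+|V'-V|\bigr)\Bigr).$$

Cauchy–Schwarz gives $\mathbb ER_k=O(\sigma^3+\sigma^2/T)$. As $K\sigma^2=O(L)$, we conclude that $K\,\mathbb ER_k=o(1)$. □

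**Proof of Theorem 1.** By Lemma 6, each selected atom has an initial score within $o(1)$ of the largest remaining one. Note also that $I_a(u_a)\le u_a^2/(2wa)<1$.

Fix a small $\varepsilon>0$. By Lemma 5, at least $d^{1-I_a(u_a+2\varepsilon)-\varepsilon}$ atoms outscore every idle atom by $\varepsilon L$. No idle atom is selected while one of them remains.

Conversely, some idle atom has $f_\omega\ge\beta+(u_a-\varepsilon)L$. Every atom selected before time $\tau$ therefore has initial score at least $\beta+(u_a-2\varepsilon)L$. There are at most $d^{1-I_a(u_a-2\varepsilon)+\varepsilon}$ such atoms. Let $\varepsilon\downarrow0$. □

**Proof of Corollary 2.** Put $c_\theta=M(\theta)-1+w\theta^2/2$. Maximizing over $a$ first gives

$$\sup_{0<a<1}I_a(u_a)=\sup_{\theta>0}\tfrac12\Bigl(\sqrt{2w\theta^2+c_\theta^2}-c_\theta\Bigr).$$

This exceeds $1-x$ exactly when $wx\theta^2>2(1-x)(M(\theta)-x)$ for some $\theta$. The right side of (1) decreases strictly and continuously from $\infty$ to $0$. Hence $\inf_a\Gamma(a)=\gamma_m$, and Theorem 1 settles the case $\gamma>\gamma_m$.

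Now let $\gamma<\gamma_m$, and take any sequence $K=K(d)$. By passing to subsequences, we may assume that $\lambda/L\to a\in[0,\infty]$. If $a>1$, there are w.h.p. no idle atoms, since $Ne^{-\lambda}\to0$. If $0<a\le1$, the lower bound on $\tau$ just proved applies, with $\Gamma(1)=1$.

Suppose that $a=0$. The case $K=1$ is the exact recovery theorem for $\mu T<1/2$ [11], so let $K\ge2$. Concentration gives $\max_\omega|z_\omega|\le C\sqrt{\lambda L}$ w.h.p. By (4) and Lemma 6, it suffices to find $T$ atoms with $x_\omega\ge2C\sqrt{\lambda L}+1/4$.

- Let $\lambda\le L^{-2}$. W.h.p. the first two signals draw $2T$ distinct atoms, and more than half of their coefficients have modulus at least $1/2$. These atoms suffice.
- Let $L^{-2}<\lambda=o(L)$, and put $r=\lceil2C\sqrt{\lambda L}\rceil+1$. For fixed $\omega$, the events $|X_{\omega k}|\ge1$ are independent and have probability $p\asymp T/N$. At least $r$ of them occur with probability at least $(Kp/r)^r(1-p)^K=d^{-o(1)}$. The rows of $X$ are independent given the draws, so negative association and Chebyshev's inequality provide $d^{1-o(1)}$ such atoms.

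At $x=1/2$, the right side of (1) is the minimum of $(2M(\theta)-1)/\theta^2$. This function is convex because $M$ has positive Taylor coefficients and $M(0)=1$. Its values at $1.3$, $1.4$, $1.5$ are $4.01$, $3.98$, $3.99$ to two decimals, so its minimum lies in $(3.9,4)$. Finally, $18(1-\pi/4)<3.9$ and $19(1-\pi/4)>4$. The estimate $\gamma_m\asymp1/m$ is immediate from (1). □

## 5. SPIKES AND SINES

We adopt the hypotheses of Theorem 3. Lemma 6 is no longer available, so we must exclude two possibilities. The projections might keep raising the scores of active atoms. They might also suppress the few idle atoms with large scores.

Set

$$a=\frac{1-\gamma}4\le\frac1{400},\qquad D=d^a,\qquad t=\lfloor dD^{-14}\rfloor,\qquad\ell=\beta+12aL.$$

Then $\lambda=aL+o(1)$, $\sigma\asymp D^{-2}$, $K\asymp LD^4$, and $\beta^2=(1+o(1))\pi aKL/4$.

Since $M(2)<9.88$, the choice $\theta=2$ shows that $I_a(12a)>14.6a$. Let $A=\{\omega:f_\omega\ge\ell-5\}$. By Lemma 5, w.h.p.

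$$|A|\le dD^{-14.5},\qquad\max_\omega f_\omega\le\beta+O(L).\tag{6}$$

W.h.p. the draws satisfy (3), (5) and the following four properties.

- **(P1)** Each basis contains at least $d/(2D)$ idle atoms.
- **(P2)** For every $v\in\mathbb C^d$, we have $\sum_k\|\Psi_k^*v\|_2^2\lesssim\|v\|_2^2$.
- **(P3)** For every set $\Lambda$ of at most $t$ atoms, the map $\alpha\mapsto Z_\Lambda=(Z_\omega)_{\omega\in\Lambda}$ has norm $O(\sigma)$.
- **(P4)** For every set $\Lambda$ of at most $t$ active atoms and every $c$, we have $\|c\|_2^2\lesssim D\|\Phi_\Lambda c\|_2^2$.

Property (P1) follows from negative association, and (P2) from $n_\omega\le L^2$. For (P3), apply restricted isometry to the draws of each signal in each basis, and take adjoints.

For (P4), we argue as in [12]. Given its size, the idle set of the first basis is uniformly distributed. So it can be coupled to contain $\lfloor d/(2D)\rfloor$ independent uniform samples, and w.h.p. none is repeated more than $L$ times. Split $y=\Phi_\Lambda c=y_1+y_2$ according to the two bases. The idle atoms of the first basis are orthogonal to $y_1$, so restricted isometry gives $\|y_2\|_2^2\lesssim D\|y\|_2^2$. The same bound follows for $y_1=y-y_2$.

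From now on, we fix such draws.

**Lemma 7** *W.h.p., no sequence $\nu_1,\dots,\nu_t$ of distinct active atoms satisfies $f_{\nu_i}(\{\nu_1,\dots,\nu_{i-1}\})\ge\ell$ for every $i$.*

**Proof.** Fix a sequence, with underlying set $\Lambda$. Let $P_i$ project onto the span of its first $i$ atoms. Define a linear map by

$$(\mathcal A\alpha)_{ik}=\langle P_{i-1}s_k,\varphi_{\nu_i}\rangle.$$

We claim that

$$\|\mathcal A\|_{\rm F}^2\lesssim tD^{-13},\qquad\|\mathcal A\|\lesssim D^{-3/2}.\tag{7}$$

The first bound follows from (P2), because (P4) gives $\|P_{i-1}\varphi_{\nu_i}\|_2^2\lesssim Dt/d$.

For the second, let $W$ have the orthogonal columns $(I-P_{i-1})\varphi_{\nu_i}$. Then $W^*=B\Phi_\Lambda^*$ with $B$ unit lower triangular. Since $\|W\|\le1$, (P4) gives $\|B\|\lesssim\sqrt D$. Write $\Phi_\Lambda^*\Psi_k=J+E$, where $J_{ij}$ is the indicator of $\omega_{jk}=\nu_i$. By (P3), $\|E\|=O(\sigma)$.

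If $\omega_{jk}\in\{\nu_1,\dots,\nu_{i-1}\}$, then both $(W^*\Psi_k)_{ij}$ and $J_{ij}$ vanish. At all other positions, $(BJ)_{ij}=J_{ij}$. Thus

$$W^*\Psi_k=J+\mathcal T(BE),$$

where $\mathcal T$ sets the entries of the first kind to zero. After the columns are sorted, $\mathcal T$ is a block triangular truncation. Such a truncation increases operator norms by a factor $O(L)$ at most [13]. The $k$-th diagonal block of $\mathcal A$ is $E-\mathcal T(BE)$, which proves (7).

Use the singular value decomposition to write $\mathcal A=\mathcal A_0+\mathcal A_1$, where $\mathcal A_1$ retains the singular values above $D^{-3}$. By (7), its rank is at most $t$. There are at most $N^t$ sequences, so (2) shows that w.h.p., for all of them,

$$\|\mathcal A_0\alpha\|_1\le\sqrt{tK}\,\|\mathcal A_0\alpha\|_2\lesssim t/D,\qquad\|\mathcal A_1\alpha\|_2\lesssim\sqrt t\,D^{-3/2}.\tag{8}$$

To handle $\mathcal A_1$, put $h=D^{-2.8}$ and $\psi(z)=z/\max(|z|,h)$. Consider the function equal to $|z|$ for $|z|\ge h$ and to $(|z|^2+h^2)/(2h)$ otherwise. Its gradient is $\psi$, which is $h^{-1}$-Lipschitz. Hence

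$$|z-y|\le|z|+h\,\mathbf 1_{|z|\le h}+\frac{|y|^2}{2h}-\operatorname{Re}\bigl(\overline{\psi(z)}\,y\bigr).$$

Sum this inequality over the entries $z$ of $Z_\Lambda$ and the corresponding entries $y$ of $\mathcal A_1\alpha$. There are three error terms.

- By the Chernoff bound, w.h.p. every row of $Z$ has $\lesssim Kh^2/\sigma^2\lesssim D^{2.4}$ entries of modulus at most $h$. The first error is $\lesssim tD^{-0.4}$.
- By (8), the second error is $\lesssim tD^{-0.2}$.
- For a fixed unit array $e$, the function $\operatorname{Re}\langle\psi(Z_\Lambda),e\rangle$ is odd in $\alpha$, so it has mean zero. By (P3), it is $O(D^{0.8})$-Lipschitz. Apply concentration to a $\frac12$-net, of size at most $5^{2t}$, of the unit sphere in the range of $\mathcal A_1$. W.h.p., for every sequence, the projection of $\psi(Z_\Lambda)$ onto that range has norm $\lesssim\sqrt t\,D^{0.8}$. By (8), the third error is $\lesssim tD^{-0.7}$.

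Thus $\|Z_\Lambda-\mathcal A\alpha\|_1\le\|Z_\Lambda\|_1+o(t)$. With (4) and (6), this yields

$$\sum_if_{\nu_i}(\{\nu_1,\dots,\nu_{i-1}\})\le\sum_if_{\nu_i}+o(t)\le t(\ell-5)+o(t).\qquad\square$$

Following a device of Tropp and Gilbert [14], consider the *restricted run* of S-OMP, which may select only active atoms. Continue it until no active atom has score at least $\ell$, and let $P_0,\dots,P_r$ be its projectors. By Lemma 7, $r<t$ w.h.p. Call an atom *disturbed* if the restricted run selects it or if $\|\varphi_\omega^*P_iS\|_1>1$ for some $i\le r$.

**Lemma 8** *W.h.p., some undisturbed idle atom has $f_\omega\ge\ell+1$.*

The proof is a switching argument. We modify $\alpha$ so as to raise the score of one idle atom without changing the restricted run. The number of ways to do this outweighs the cost in probability. The random marks in Step 2 adapt the idea of noisy thresholds from differential privacy [15].

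**Proof.** *Step 1: the disturbed set.* Denote this set by $\mathcal C_1(\alpha)$. By (P2) and (2), w.h.p. $\|P_\Lambda S\|_2^2\lesssim t$ for all $|\Lambda|\le t$. Each $P_i$ is a sum of $O(L)$ increments over dyadic intervals, and increments of the same length are mutually orthogonal. As in the Rademacher–Menshov inequality, Cauchy–Schwarz gives

$$\sum_\omega\max_{i\le r}\|\varphi_\omega^*P_iS\|_2^2\lesssim\|P_rS\|_2^2\lesssim t.$$

Each unselected disturbed atom contributes at least $1/K$. Hence $|\mathcal C_1|\lesssim Kt\lesssim dD^{-10}$.

We also need a stability property.

> **(S)** Suppose that $\alpha'$ gives the same rows $Y_\nu$ as $\alpha$ for all $\nu\in\mathcal C_1(\alpha)$. Suppose also that every active atom whose row changes has $f_\nu(\alpha')<\ell-1$. Then the two restricted runs coincide, and $\mathcal C_1(\alpha')=\mathcal C_1(\alpha)$.

This follows by induction on $i$. The matrix $P_iS$ is determined by the rows of the selected atoms, so it is unchanged. Atoms with unchanged rows keep their scores. The other active atoms are undisturbed, so their scores stay below $\ell$.

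*Step 2: random marks.* Choose a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,\ell-3]$, equals $2L$ on $[\ell-2,\infty)$, and satisfies $|\chi'|+|\chi''|=O(L)$. Put

$$H_\nu=\chi\Bigl(\sum_k\bigl(|Y_{\nu k}|^2+K^{-2}\bigr)^{1/2}\Bigr).$$

The argument of $\chi$ lies in $[f_\nu,f_\nu+1]$. As a function of the row $Y_\nu$, the quantity $H_\nu$ has gradient entries $\lesssim1$ and Hessian norm $\lesssim K$.

Given $\alpha$, mark each active atom independently with probability $1-e^{-H_\nu}$. The marked set $\mathcal C_0$ lies in $A$. W.h.p. it contains every active atom with $f_\nu\ge\ell-2$. The pair $(\alpha,\mathcal C_0)$ has density

$$\pi^{-KT}e^{-\|\alpha\|_2^2}\,e^{-H(\alpha)}\prod_{\nu\in\mathcal C_0}(1-e^{-H_\nu}),\qquad H=\sum_{\nu\text{ active},\ \nu\notin\mathcal C_0}H_\nu.\tag{9}$$

Let $\mathcal C=\mathcal C_0\cup\mathcal C_1$, and let $\Pi_k$ project $\mathbb C^T$ onto $\operatorname{span}\{g_{\nu k}:\nu\in\mathcal C\}$. Apply (2) to all sets of the size permitted by Step 1 and (6). W.h.p.,

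$$\sum_k\bigl(\operatorname{rank}\Pi_k+\|\Pi_k\alpha_k\|_2^2\bigr)\lesssim dD^{-6}.\tag{10}$$

For idle $\omega$, put $\hat g_{\omega k}=g_{\omega k}/\|g_{\omega k}\|_2$ and $\hat Y_{\omega k}=\langle\alpha_k,\hat g_{\omega k}\rangle$. By the inequalities of Chebyshev and Markov, w.h.p. at least nine tenths of the idle atoms satisfy

$$f_\omega\ge\beta-L^{3/4},\qquad\|\hat Y_\omega\|_2^2\le K+\sqrt K\,L^{1/4},\qquad\max_k|\hat Y_{\omega k}|\le L.\tag{11}$$

Let $\mathcal B$ be the set of pairs $(\alpha,\mathcal C_0)$ that have (6) and all the high-probability properties in Steps 1 and 2, but violate the conclusion of the lemma. We must show that $\mathbb P(\mathcal B)\to0$.

*Step 3: raising one score.* Fix a pair in $\mathcal B$, and write Avg for the average over idle atoms. These atoms have $\|g_{\omega k}\|_2\asymp D^{-2}$. Also, $\sum_\omega|\langle y,g_{\omega k}\rangle|^2=2\|\Psi_ky\|_2^2$. So (P1) and (P2) imply

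$$\operatorname{Avg}|\langle y,\hat g_{\omega k}\rangle|^2\lesssim\frac{D^5}d\,\|y\|_2^2\qquad\text{for all }y\in\mathbb C^T.\tag{12}$$

By (10), (12) and Markov's inequality, all but a vanishing fraction of the idle atoms satisfy

$$\sum_k\Bigl(\|\Pi_k\hat g_{\omega k}\|_2^2+|\langle\Pi_k\alpha_k,\hat g_{\omega k}\rangle|^2\Bigr)\le D^{-1/2}.\tag{13}$$

Take an idle $\omega$ that satisfies (11) and (13). In particular, $\omega\notin\mathcal C$. Let $e_k$ be the unit vector in the direction $(I-\Pi_k)\hat g_{\omega k}$, and define

$$\eta=\frac{12.1\,aL}\beta,\qquad\xi_k=\langle\alpha_k,e_k\rangle,\qquad v_k=\eta\,\xi_ke_k,\qquad\alpha_k'=\alpha_k+v_k.$$

Note that $\eta\asymp\sqrt{L/K}\asymp D^{-2}$. Conditions (11) and (13) give $\|\xi-\hat Y_\omega\|_2=o(1)$. Therefore

$$\|\xi\|_2^2\le K+2\sqrt K\,L^{1/4},\qquad|\langle v_k,y\rangle|\lesssim\eta\,|\langle\hat g_{\omega k},(I-\Pi_k)y\rangle|.\tag{14}$$

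Rows indexed by $\mathcal C$ do not change. The row of $\omega$ becomes

$$Y'_{\omega k}=(1+\eta)Y_{\omega k}-\eta\,\langle\Pi_k\alpha_k,g_{\omega k}\rangle.$$

By (11) and (13),

$$f_\omega(\alpha')\ge(1+\eta)(\beta-L^{3/4})-o(1)\ge\ell+3.\tag{15}$$

For $\nu\ne\omega$, property (P2) gives $\sum_k\|g_{\nu k}\|_2^2\lesssim1$. Combining (5), (13), (14) and Cauchy–Schwarz, we obtain

$$\begin{aligned}\|Y'_\nu-Y_\nu\|_1&\lesssim\eta\sum_k\|g_{\nu k}\|_2\bigl(\rho+\|\Pi_k\hat g_{\omega k}\|_2\bigr)\\&\lesssim\eta\bigl(\rho\sqrt K+D^{-1/4}\bigr).\end{aligned}\tag{16}$$

So every other initial score changes by $o(1)$.

It remains to control $H$. By (16), only atoms of $A$ contribute to $H(\alpha)$ or $H(\alpha')$. Taylor's theorem gives

$$|H(\alpha')-H(\alpha)|\lesssim\sum_k|\langle v_k,q_k\rangle|+K\sum_{\nu\in A}\sum_k|\langle v_k,g_{\nu k}\rangle|^2.$$

Here $q_k=\sum_{\nu\in A}b_{\nu k}g_{\nu k}$, with coefficients $|b_{\nu k}|\lesssim1$ that do not depend on $\omega$. By (P2) and (6), $\|q_k\|_2^2\lesssim t$. Bound both terms by (14), and then average with (12). The resulting averages are

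$$\lesssim K\eta\sqrt{D^5t/d}\lesssim D^{-5/2}\qquad\text{and}\qquad\lesssim K\eta^2D^5t/d\lesssim D^{-9}.$$

After discarding another vanishing fraction of the idle atoms, we have

$$H(\alpha')\le H(\alpha)+1.\tag{17}$$

Call $\omega$ *usable* if it satisfies (11), (13) and (17). Every pair in $\mathcal B$ has at least $d/(2D)$ usable atoms.

*Step 4: counting.* Let $\mathcal B_\omega\subseteq\mathcal B$ be the set on which $\omega$ is usable. Define $F_\omega(\alpha,\mathcal C_0)=(\alpha',\mathcal C_0)$ on this set.

An active atom whose row changes is unmarked, so it has $f_\nu(\alpha)<\ell-2$. By (16), property (S) applies. Thus $\mathcal C_1$, and with it each vector $e_k$, can be read from the image. It follows that $F_\omega$ is injective. On each piece where $(\mathcal C_0,\mathcal C_1)$ is constant, it is linear with real Jacobian $(1+\eta)^{2K}$.

By (15) and (16), the atom $\omega$ is the only undisturbed idle atom whose initial score in the image is at least $\ell+3$. The sets $F_\omega(\mathcal B_\omega)$ are therefore disjoint.

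The product over $\mathcal C_0$ in (9) does not change. By (14) and (17), the Jacobian times the ratio of the new density to the old is at least

$$\exp\Bigl(2K\log(1+\eta)-(2\eta+\eta^2)\|\xi\|_2^2-1\Bigr)\ge\exp\bigl(-2K\eta^2-O(L^{3/4})\bigr).$$

Now $2K\eta^2=(8\cdot12.1^2/\pi+o(1))\,aL$, and $8\cdot12.1^2/\pi<372.9$. So the last display is at least $d^{-373a}$ for large $d$. Consequently,

$$1\ge\sum_\omega\mathbb P\bigl(F_\omega(\mathcal B_\omega)\bigr)\ge d^{-373a}\sum_\omega\mathbb P(\mathcal B_\omega)\ge\tfrac12\,d^{\,1-374a}\,\mathbb P(\mathcal B).$$

Since $a\le1/400$, we conclude that $\mathbb P(\mathcal B)\le2d^{-0.065}$. □

**Proof of Theorem 3.** Suppose that S-OMP selects no idle atom in its first $r$ iterations. Then it agrees with the restricted run. At iteration $r+1$, every active atom has score below $\ell$, while the idle atom from Lemma 8 has score at least $\ell$. Hence $\tau\le r+1\le t$. □
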